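# A One-Deviation Proof for CVaR Policies in Distributional Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Lim and Malik (2022) showed that the usual risk-averse action rule of distributional reinforcement learning optimizes neither the static nor the dynamic CVaR. They also showed that a threshold-based rule recovers a unique stationary CVaR-optimal policy and preserves its return distributions. We derive the positive result from a single inequality, obtained by changing the optimal policy after one history. The proof needs no augmented MDP and no dynamic-programming theorem. For the negative result, one example with one decision handles both objectives. Their additional claim of a fixed point at all state-action pairs is false as stated. We give a counterexample and replace its hypothesis with a necessary and sufficient condition.

## 1 Introduction

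A policy with a high expected return can still produce very poor outcomes. The conditional value-at-risk (CVaR) measures this danger by averaging the lower tail of the return (Rockafellar and Uryasev, 2000). Distributional reinforcement learning (RL) stores a return distribution for each state-action pair (Bellemare et al., 2017). One may therefore ask whether these distributions suffice to act optimally for CVaR.

Lim and Malik (2022) gave a two-part answer. Choosing the action with the best CVaR at each state can fail (their Proposition 1). If the optimal policy is unique and stationary, however, minimizing the expected shortfall below a running threshold recovers it (Proposition 2). The associated Bellman operator also preserves its on-policy return distributions (Proposition 3).

Their proof of the positive result passes to an MDP whose states include the threshold, and relies on the theory of Bäuerle and Ott (2011) for that MDP. It introduces an optimal augmented policy with threshold-dependent return distributions, and compares these with the original distributions inside an induction.

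Our main contribution is to remove this construction. We compare the optimal policy with one competitor, which departs from it after a single history. If a wrong action looked at least as good to the threshold rule, this competitor would be a second optimal policy. The only property of CVaR needed is that the maximum defining it is attained at a quantile.

Our Propositions 1–3 contain the correspondingly numbered results of Lim and Malik at full strength. We do not prove their Proposition 4 as printed, because it is false. Section 2 gives the setup and all proofs, with the main argument in Section 2.3 and the correction in Section 2.4. Section 3 concludes.

### 1.1 Related Works

The running threshold comes from Bäuerle and Ott (2011). Later treatments of static risk, including Wang et al. (2024), Moghimi and Ku (2025), Ávila Pires et al. (2025) and Muni et al. (2026), also use augmented states and address optimal policies that need not be Markov. Zhou et al. (2023) give another counterexample to statewise risk-greedy updates. We know of no proof of Propositions 2 and 3 other than the original one.

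The ingredients of our argument are classical. Testing optimality by a local change is the idea behind policy improvement (Howard, 1960) and the performance difference lemma (Kakade and Langford, 2002). Bounding CVaR from below by freezing its threshold is standard; see, for example, Wang et al. (2024). The closest argument we know is that of Xia and Glynn (2022), who derive a necessary local optimality equation from a CVaR difference formula. Their criterion is the long-run CVaR of the one-step cost, whereas ours is the CVaR of the discounted return.

## 2 Problem Setup and Main Results

Consider an MDP with finite state and action spaces $\mathcal X$ and $\mathcal A$, a bounded countable set of rewards, transition law $p(r,x'|x,a)$, initial state $x_0$ and discount $\gamma\in(0,1)$. The available actions may depend on the state. Terminal states, if present, have no decision and no further reward.

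Policies may be randomized and history-dependent. We write $Z^\pi=\sum_{t\ge0}\gamma^tr_t$ for the return of $\pi$ from $x_0$. For a stationary policy $\pi:\mathcal X\to\mathcal A$, we write $Z^\pi(x,a)$ for the return from playing $a$ at $x$ and following $\pi$ afterwards.

### 2.1 Static and Dynamic CVaR

For $\alpha\in(0,1]$, let

$$C_\alpha(Z):=\max_{s\in\mathbb R}\Big\{s-\tfrac1\alpha\mathbb E[(s-Z)^+]\Big\},\qquad q_\alpha(Z):=\inf\{s:\Pr(Z\le s)\ge\alpha\}.\tag{1}$$

For bounded $Z$, the maximum is attained at $q_\alpha(Z)$. Indeed, the maximand is concave, with left derivative $1-\Pr(Z<s)/\alpha$ and right derivative $1-\Pr(Z\le s)/\alpha$. At $q_\alpha(Z)$ the first is nonnegative and the second is nonpositive.

The examples use one more elementary fact. If an event $B$ has probability $\alpha$, then $(s-Z)^+\ge(s-Z)\mathbf 1_B$ gives

$$C_\alpha(Z)\le\mathbb E[Z\mid B].\tag{2}$$

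Equality holds if $Z\le m$ on $B$ and $Z\ge m$ off $B$, as one sees by taking $s=m$. Thus $C_\alpha$ averages the lowest $\alpha$ of the probability mass.

The *static* objective is $C_\alpha(Z^\pi)$. An optimal policy is *unique* if every optimal policy agrees with it almost surely from $x_0$. The *dynamic* objective applies CVaR recursively (Ruszczyński, 2010). Its optimal actions maximize $D(x,\cdot)$, where

$$D(x,a)=C_\alpha\big(R+\gamma\max_{a'}D(X',a')\big).$$

Here and below, $(R,X')\sim p(\cdot,\cdot|x,a)$.

### 2.2 Distributional RL

A *distribution function* $U$ assigns to each pair $(x,a)$ a random variable $U(x,a)$ with finite moments, equal to $0$ at terminal states. Only its law matters. The Markov action-selection rule (Dabney et al., 2018; Keramati et al., 2020) gives the operator

$$\widetilde{\mathcal T}^D_\alpha U(x,a):\overset D=R+\gamma U(X',A'),\qquad A'\in\arg\max_{a'}C_\alpha(U(X',a')).$$

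The next example combines two effects illustrated separately by Lim and Malik (2022, Figure 1(b) and (c)). In it, state $x_t$ can be visited only at time $t$, so we use time-zero units. A *payoff* $v$ at $x_t$ means a reward $\gamma^{-t}v$, and values and thresholds at $x_t$ are reported after multiplication by $\gamma^t$. This scaling changes no comparison between actions.

**Proposition 1.** *For all $\alpha,\gamma\in(0,1)$, there is an MDP in which one stationary Markov policy is optimal for both the static and the dynamic CVaR, while the iterates of $\widetilde{\mathcal T}^D_\alpha$, from every initial $U$, converge and select a policy optimal for neither.*

*Proof.* Put $c=(1-\alpha)/2$. Payoffs occur only on termination, and the only decision is at $x_1$.

- At $x_0$, move to $x_1$ with probability $\alpha$. Otherwise terminate with payoff $2$.
- At $x_1$, *stop* terminates with payoff $0$. The action *go* terminates with payoff $c$ with probability $\alpha$, and otherwise moves to $x_2$.
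- At $x_2$, terminate with payoff $-1$ with probability $\alpha/2$, and with payoff $2$ otherwise.

The payoff $Y$ following *go* is $-1$ with probability $\alpha c$, is $c$ with probability $\alpha$, and is $2$ otherwise.

By the equality case of (2), playing *go* with probability $\lambda$ has static CVaR $\lambda\mathbb E[Y]=2\lambda\Pr(Y=2)$. The static optimum is therefore *go*. The dynamic value of $x_2$ is $1/2$, so that of *go* is the CVaR of a variable with positive values $c$ and $1/2$. The dynamic optimum is also *go*.

After two iterations the entries at $x_1$ are $0$ and $Y$, and after three the iterates are constant. They select *stop*, since $C_\alpha(Y)=-c+(1-c)c=-c^2<0$. □

### 2.3 Distributional RL for CVaR

Define

$$W^U(x,s,a):=-\mathbb E[(s-U(x,a))^+],$$

and call an action *greedy at $(x,s)$* if it maximizes $W^U(x,s,\cdot)$. Ties are broken arbitrarily unless we say otherwise.

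> **Algorithm 1** (Lim and Malik, 2022). At $x_0$, play an action $a$ maximizing $C_\alpha(U(x_0,a))$, and set $s\leftarrow q_\alpha(U(x_0,a))$. After each transition, with reward $r$ and new state $x$, set $s\leftarrow(s-r)/\gamma$ and play a greedy action at $(x,s)$. Stop at a terminal state.

From now on, suppose that the stationary policy $\pi^*:\mathcal X\to\mathcal A$ is the unique optimum of the static objective. Put $s_0=s^*:=q_\alpha(Z^{\pi^*})$ and $s_{t+1}=(s_t-r_t)/\gamma$. Unrolling this recursion gives, on every trajectory,

$$s^*-\sum_{k\ge0}\gamma^kr_k=\gamma^t\Big(s_t-\sum_{k\ge0}\gamma^kr_{t+k}\Big).\tag{3}$$

The *active set* $\mathcal S^*(x)$ consists of those $s$ for which, at some time $t$, the event $(x_t,s_t)=(x,s)$ has positive probability under $\pi^*$.

Lim and Malik treat $U=Z^{\pi^*}(\cdot,\cdot)$. We need only the following property of that function. Call $U$ *compatible* if each $U(x,a)$ is the return of some policy started at $x$ with action $a$, this policy being $\pi^*$ when $a=\pi^*(x)$.

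**Lemma 1.** *If $U$ is compatible and $s\in\mathcal S^*(x)$, then $\pi^*(x)$ is the only greedy action at $(x,s)$.*

*Proof.* There are countably many histories, so some history $h$ ending with $(x_t,s_t)=(x,s)$ has probability $P>0$ under $\pi^*$. Fix $a\ne\pi^*(x)$. Let $\pi$ follow $\pi^*$ unless $h$ occurs, in which case it switches to a policy that starts with $a$ and has return $U(x,a)$. Then

$$
\begin{aligned}
0&>C_\alpha(Z^\pi)-C_\alpha(Z^{\pi^*})\\
&\ge\tfrac1\alpha\Big(\mathbb E[(s^*-Z^{\pi^*})^+]-\mathbb E[(s^*-Z^\pi)^+]\Big)\\
&=\tfrac{P\gamma^t}{\alpha}\Big(W^U(x,s,a)-W^U(x,s,\pi^*(x))\Big).
\end{aligned}\tag{4}
$$

The first line is uniqueness. The second inserts $s^*$ into (1), which is exact for $\pi^*$ and gives a lower bound for $\pi$. In the third, the contributions outside $h$ cancel because the policies agree there, and (3) evaluates the contributions on $h$. □

**Proposition 2.** *For every compatible $U$, in particular for $U=Z^{\pi^*}(\cdot,\cdot)$, Algorithm 1 executes $\pi^*$.*

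*Proof.* For $a\ne\pi^*(x_0)$, the variable $U(x_0,a)$ is the return of a policy other than $\pi^*$, so its CVaR is strictly smaller than the optimum. The algorithm therefore starts with action $\pi^*(x_0)$ and threshold $s^*$. As long as it has followed $\pi^*$, its threshold is almost surely active, so by Lemma 1 it follows $\pi^*$ again. □

For $\psi:\mathcal X\to\mathbb R$, the operator of Lim and Malik is

$$\widetilde{\mathcal T}_\psi U(x,a):\overset D=R+\gamma U(X',A'),\qquad A'\text{ greedy at }(X',S'),\quad S':=\frac{\psi(x)-R}{\gamma}.$$

**Proposition 3.** *Suppose that $\psi(x)\in\mathcal S^*(x)$ for all $x$. For every compatible $U$, in particular for $U=Z^{\pi^*}(\cdot,\cdot)$,*

$$\widetilde{\mathcal T}_\psi U(x,\pi^*(x))\overset D=Z^{\pi^*}(x,\pi^*(x))\qquad\text{for all }x.$$

*Proof.* A step of $\pi^*$ takes an active threshold to an active threshold, so $S'\in\mathcal S^*(X')$ almost surely. Lemma 1 gives $A'=\pi^*(X')$. The left side is then $R+\gamma Z^{\pi^*}(X',\pi^*(X'))$, which is the return of $\pi^*$ from $x$. □

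This completes the proof of the main result.

*Remark on uniqueness.* If $\pi^*$ is optimal but not unique, (4) holds with a weak first inequality. Propositions 2 and 3 then hold with ties resolved in favor of $\pi^*$.

For arbitrary tie-breaking, uniqueness among stationary policies alone would not suffice. Let $x_0$ give reward $0$ with probability $\alpha<1$ and reward $1$ otherwise, and lead to a state whose two actions terminate with rewards $1$ and $0$. Taking the first action is the only optimal stationary policy, and $s^*=\gamma$. After an initial reward of $1$, the threshold is negative and both actions are greedy.

### 2.4 Fixed Points at All State-Action Pairs

Keep $\psi$ as in Proposition 3. The thresholds at which $\widetilde{\mathcal T}_\psi$ selects an action in state $x$ form the set

$$\mathcal S^{**}(x):=\Big\{\frac{\psi(y)-r}{\gamma}:\ p(r,x|y,a)>0\text{ for some }a\Big\},$$

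where $y$ and $r$ range over states and rewards. An *optimal augmented policy* is a map $\tilde\pi^*:\mathcal X\times\mathbb R\to\mathcal A$ which, run from any $(x,s)$ with the threshold update, minimizes the shortfall $\mathbb E[(s-Z)^+]$ of the return $Z$ over all policies.

Proposition 4 of Lim and Malik asserts that $Z^{\pi^*}(\cdot,\cdot)$ is a fixed point of $\widetilde{\mathcal T}_\psi$ provided that

$$\tilde\pi^*(x,s)=\pi^*(x)\qquad\text{for all }x\text{ and }s\in\mathcal S^{**}(x).\tag{5}$$

The difficulty is that the two policies may agree at such a pair and separate later. We first give the correct statement.

**Proposition 4.** *Let $U=Z^{\pi^*}(\cdot,\cdot)$, and let $G=\{(x,s):s\in\mathcal S^{**}(x)\}$.*

*(i) $U$ is a fixed point of $\widetilde{\mathcal T}_\psi$ for some tie-breaking rule if and only if $\pi^*(x)$ is greedy at every $(x,s)\in G$.*

*(ii) This condition holds if $\tilde\pi^*$ agrees with $\pi^*$ on $G$ and on all pairs reachable from $G$ under $\pi^*$. If, in addition, the shortfall-optimal first action is unique at each pair in $G$, then $U$ is a fixed point for every tie-breaking rule.*

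*Proof.* (i) If $\pi^*$ is greedy on $G$, choosing $A'=\pi^*(X')$ gives $\widetilde{\mathcal T}_\psi U\overset D=U$. Conversely, for any tie-breaking rule and any $(x,a)$,

$$W^{\widetilde{\mathcal T}_\psi U}(x,\psi(x),a)-W^U(x,\psi(x),a)=\gamma\,\mathbb E\Big[\max_{a'}W^U(X',S',a')-W^U(X',S',\pi^*(X'))\Big].$$

At a fixed point the left side is zero. The integrand is nonnegative, so it vanishes on every transition of positive probability. These transitions cover $G$.

(ii) Starting from $(x,s)\in G$, the policies $\tilde\pi^*$ and $\pi^*$ generate the same trajectories. Hence the shortfall of $\pi^*$ is at most that of playing any $a$ and then following $\pi^*$. This says that $\pi^*(x)$ is greedy. Under the additional assumption, the inequality is strict for $a\ne\pi^*(x)$. □

**Proposition 5.** *For $\alpha=1/2$ and every $\gamma\in(0,1)$, there is an MDP with a unique optimal policy $\pi^*$, which is stationary, such that (5) holds but $Z^{\pi^*}(\cdot,\cdot)$ is not a fixed point of $\widetilde{\mathcal T}_\psi$ under any tie-breaking rule.*

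*Proof.* We again use time-zero units. Action $A_1$ pays $0$ and moves along the chain $x_0\to x_1\to x_2\to\text{terminal}$. Action $A_2$ behaves as follows.

- At $x_0$, it pays $-3$ and moves to $x_1$.
- At $x_1$, it terminates with payoff $-1$ or $2$, according to a fair coin.
- At $x_2$, it terminates with payoff $-1$ or $3$, according to a fair coin.

At most one coin is used, and only on termination. We may therefore toss it in advance, hidden from the policy, so that it is independent of the actions. On its losing side, the return is at most $-1$ if $A_2$ is ever played, and is $0$ otherwise. By (2),

$$C_{1/2}(Z^\pi)\le-\Pr(\pi\text{ ever plays }A_2).$$

Thus $\pi^*\equiv A_1$, with return $0$, is the unique optimum. All active sets equal $\{0\}$, which forces $\psi\equiv0$. Consequently

$$\mathcal S^{**}(x_0)=\varnothing,\qquad\mathcal S^{**}(x_1)=\{0,3\},\qquad\mathcal S^{**}(x_2)=\{0\}.$$

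There are three deterministic plans from $x_1$. Randomizing among them averages their shortfalls.

| Plan | Return | Shortfall at $s=0$ | Shortfall at $s=3$ |
|---|---|---|---|
| $A_1,A_1$ | $0$ | $0$ | $3$ |
| $A_2$ | $-1$ or $2$ | $1/2$ | $5/2$ |
| $A_1,A_2$ | $-1$ or $3$ | $1/2$ | $2$ |

The optimal augmented action is therefore uniquely $A_1$ at $(x_0,0)$, $(x_1,0)$, $(x_1,3)$ and $(x_2,0)$. It is uniquely $A_2$ at $(x_2,3)$, the only other nonterminal pair reachable from $(x_0,0)$. Since $3\notin\mathcal S^{**}(x_2)$, condition (5) holds.

However, $U=Z^{\pi^*}(\cdot,\cdot)$ records only the first two plans. Its only greedy action at $(x_1,3)$ is $A_2$, because $5/2<3$. Hence $\widetilde{\mathcal T}_\psi U(x_0,A_2)$ takes the values $-4$ and $-1$, whereas $U(x_0,A_2)$ is the constant $-3$. □

This failure does not affect the extracted policy.

**Corollary 1.** *Under the assumptions of Proposition 3, Algorithm 1 executes $\pi^*$ from every iterate $\widetilde{\mathcal T}_\psi^{\,k}Z^{\pi^*}$, $k\ge0$.*

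*Proof.* If $U$ is compatible, then $\widetilde{\mathcal T}_\psi U(x,a)$ is the return from playing $a$, observing $(R,X')$, and continuing with a policy whose return is $U(X',A')$. Together with Proposition 3, this shows that $\widetilde{\mathcal T}_\psi U$ is compatible. Proposition 2 therefore applies to each iterate. □

## 3 Conclusion and Future Work

Policy extraction and on-policy invariance both follow from inequality (4), which compares two policies in the original MDP. A fixed point at all state-action pairs requires the further condition in Proposition 4(i). Even without that condition, iteration from $Z^{\pi^*}$ never loses the optimal policy. We have not addressed convergence from an arbitrary distribution function, a question raised by Lim and Malik.
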